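# A Detector-Independent Lower Bound for the Fake Data Game with Colluding Senders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fake data game of Li and Whinston (2020), a myopic Bayesian receiver restrains a sender by watching the whole history of his source. We determine how far this protection extends when two or more senders share the source. We assume that the senders use the same technology, that each can exceed the rate $a^*$ of fakes at which the receiver breaks even, and that the detector has finitely many outputs, none conclusive. The senders can tell fake pieces from ordinary ones and share secret randomness, and public randomization is available. For every such detector and every small enough discount rate $r$, we construct a perfect Bayesian equilibrium in which the receiver consumes $a^*/r$ discounted fakes, up to an exponentially small error. No equilibrium exceeds this by more than a constant. An analysis of Markov equilibria misses the effect, because in every equilibrium in public strategies the consumption is bounded uniformly in $r$. A single sender obtains less than half of $a^*/r$ as $r\to0$, and a good detector makes his share arbitrarily small.

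**Keywords:** fake data, game theory, point process, collusion, reputation

## 1. Introduction

A classifier cannot settle whether one review or news item is fake, but its verdicts over time can expose a source. Li and Whinston (2020) study this idea in a game between one sender (he) and one receiver (she). In their Markov analysis, the sender slows down as suspicion grows, and the receiver's dependence on the source falls to zero as she becomes sure that he exists. They propose the choice of a better detector as a further way for her to protect herself.

We ask how much a better detector can achieve when several senders have access to the source, as is usual for a review page or a news feed. Let $V$ be the expected discounted number of fakes that the receiver consumes, and let $a^*$ be the rate of fakes that cancels her gain from the ordinary data. Under the assumptions listed in the abstract and detailed in Section 2, we prove three results.

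First, with two or more senders, no detector improves the leading term of the worst equilibrium. For small $r$ there is a perfect Bayesian equilibrium with $V\ge a^*/r-e^{-\alpha/r}$, where $\alpha>0$ is a constant (Theorem 6). In it the receiver becomes almost sure that the senders exist and still depends on the source fully. The bound is optimal up to an additive constant.

Second, if the same senders use only public information, as they do in any Markov equilibrium, then $V=O(1+\log(1/q_0))$ uniformly in $r$, where $q_0$ is the receiver's initial suspicion (Theorem 4). This covers asymmetric and history-dependent schemes such as taking turns.

Third, with one sender, $rV$ has the same limit in all equilibria as $r\to0$. The limit is less than $a^*/2$ and tends to zero with the false positive rate of a binary detector (Theorem 7). Two senders can therefore obtain arbitrarily many times as much as one sender who holds their combined capacity.

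The closest models of dynamic deception have a single deceiver (Anderson and Smith (2013); Ekström et al. (2020); Ekmekci et al. (2022)). So does Mathevet et al. (2022), where a patient sender manages a reputation for partial honesty. The general reputation bounds of Fudenberg and Levine (1992) and Gossner (2011) correspond here to the interval $[0,a^*]$, and our upper bound for all equilibria is of their kind. Our results show where in this interval each form of the game lies.

Several ideas come from repeated games. Fudenberg et al. (1990) observed that a long-run player who mixes is held to the payoff of his worst action. Radner et al. (1986) and Sannikov and Skrzypacz (2007) showed that signals which do not identify a deviator obstruct cooperation. Kandori and Obara (2006) showed that private strategies can outperform public ones. Hidden randomization restores commitment payoffs in Best and Quigley (2017) and supports collusion in Rahman (2014). In those models the opponents are not learning a persistent type. Here they are, which gives even a lone sender a payoff of order $1/r$ and makes the available punishments depend on the belief. Also, our senders' secret is never disclosed, and they can send the receiver nothing except data.

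## 2. Model Development

We take the model of Li and Whinston (2020) and add further senders and two randomization devices.

### 2.1. Point Processes

In State 1 there are $n\ge1$ senders. Ordinary pieces arrive at rate $\Lambda_0>0$, and sender $i$ inserts fakes at an intensity $\lambda^i_t\in[0,c]$ of his choice. In State 2 there are no senders. The prior probability of State 1 is $q_0\in(0,1)$.

The detector assigns each piece a feature in a finite set $\Omega$. The feature has law $P_0$ for an ordinary piece and $P_1$ for a fake. We assume that $P_0\ne P_1$ and that both have full support. We write $E_0,E_1$ for the corresponding expectations.

### 2.2. Players' Information Structure

The *public history* consists of the times and features of the pieces, together with the output of a public device that supplies coins and exponential clocks. The receiver sees only this history. The senders also see which pieces are ordinary, as in the original model, and they see a second, *secret* device. No player observes another's intensity. Strategies are predictable with respect to their owner's information.

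Let $a_t$ be the conditional expectation in State 1 of $\sum_i\lambda^i_t$, given the public history before $t$. As in the original model, timing does not reveal the state: in State 2, ordinary pieces arrive at intensity $\Lambda_0+a_t$. Let $q_t$ be the receiver's belief in State 1 and $z_t=\log(q_t/(1-q_t))$. A piece with feature $x$ changes $z$ by $\ell_{a_t}(x)$, where

$$\ell_a(x)=\log\frac{Q_a(x)}{P_0(x)},\qquad Q_a=\frac{\Lambda_0P_0+aP_1}{\Lambda_0+a}. \tag{1}$$

On finite horizons, all strategy profiles induce mutually absolutely continuous laws of the public history. Bayes' rule therefore always applies.

### 2.3. Players' Payoff Structure

The receiver chooses her dependence $p_t\in[0,1]$. She gains 1 from an ordinary piece and loses $L>0$ from a fake, so her expected flow payoff is $p[(1-q)(\Lambda_0+a)+q(\Lambda_0-La)]$. Put $a^*=\Lambda_0/L$. As in the original model, she maximizes this flow at each moment:

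$$p=1\ \text{ if } L(a-a^*)<e^{-z}(\Lambda_0+a),\qquad p=0\ \text{ if } L(a-a^*)>e^{-z}(\Lambda_0+a). \tag{2}$$

In particular, $p=1$ whenever $a\le a^*$ or $z\le-\log L$.

Sender $i$ maximizes $V_i=E\int_0^\infty e^{-rt}p_t\lambda^i_t\,dt$, computed in State 1. We put $V=\sum_iV_i$. Throughout we assume $c>a^*$, which is the condition $Lc>\Lambda_0$ of Li and Whinston.

**Definition 1** *An equilibrium is a profile in which (2) holds and each sender's strategy is optimal given the other strategies. It is* perfect *if each sender's strategy is optimal after every history, and* public *if the senders' strategies depend only on the public history.*

Every Markov equilibrium is public. A sender's deviation changes the law of the public history, but not the way $a$, $z$ and $p$ depend on that history. We also treat belief jumps exactly, whereas equation (13) of Li and Whinston linearizes them. We do not use their solution.

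## 3. Equilibrium Analysis

If the receiver expects total intensity $a$ and the actual intensity is $\nu$, the generator of $z$ is

$$\mathcal G_{a,\nu}F(z)=\sum_x\big(\Lambda_0P_0(x)+\nu P_1(x)\big)\big(F(z+\ell_a(x))-F(z)\big).$$

The drift of $z$ is $\mu(a,\nu)=\nu m(a)-d(a)$, where $m(a)=E_1\ell_a$ and $d(a)=-\Lambda_0E_0\ell_a$. The intensity that keeps suspicion level is $\varphi(a)=d(a)/m(a)$.

**Lemma 2** *For $a>0$, the functions $m,d,\varphi$ are positive, continuous and nondecreasing. The function $\mu(\cdot,\nu)$ is nondecreasing on $[0,\nu]$. As $a\to0$, $\ell_a=O(a)$ and $d(a)=O(a^2)$. Finally,*

$$\varphi(a)<a/2\qquad\text{for all }a>0. \tag{3}$$

**Proof** Put $\varepsilon=a/(\Lambda_0+a)$, so that $\ell_a=\log(1+\varepsilon(P_1/P_0-1))$. The mean of this under $(1-\varepsilon')P_0+\varepsilon'P_1$ is smooth and strictly concave in $\varepsilon\in[0,1]$. It vanishes at $0$, and by Gibbs' inequality it is largest at $\varepsilon=\varepsilon'$. Taking $\varepsilon'=1$ and $\varepsilon'=0$ shows that $m$ is increasing and concave in $\varepsilon$, and that $d$ is increasing and convex. Hence $\varphi=(d/\varepsilon)/(m/\varepsilon)$ is nondecreasing. Taking $\varepsilon'=\nu/(\Lambda_0+\nu)$ gives the claim on $\mu$. The estimates at zero follow from smoothness and $d'(0)=0$.

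For (3), put $t=1-\varepsilon$ and $Y=Q_a/P_0$. Then $Y\ge t$, $E_0Y=1$, and $Y$ is not constant. We have

$$\mu(a,a/2)=\tfrac12(\Lambda_0+a)\,E_0[(t+Y)\log Y].$$

The function $(t+y)\log y$ has second derivative $(y-t)/y^2$, so it is strictly convex on $[t,\infty)$. Jensen's inequality gives $\mu(a,a/2)>0$. ∎

Thus, for every detector, suspicion keeps rising when only half of the expected fakes are sent. One of two equal senders cannot repair the source's reputation by stopping. The next lemma lets us use this fact in asymmetric equilibria too.

**Lemma 3** *Fix a public equilibrium. Let $\nu$ be a publicly predictable process with $0\le\nu\le a$, and with $\nu=a$ whenever some sender is at capacity. Suppose that $F\ge0$ is Lipschitz and that, almost everywhere,*

$$p\,[a-n(a-\nu)]+\mathcal G_{a,\nu}F(z)\le rF(z).$$

*Then $V\le F(z_0)$.*

**Proof** See the Appendix. ∎

Our test functions are

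$$F_\theta(z)=\theta^{-1}\log(1+e^{-\theta z}),\qquad 0<\theta\le1.$$

Their slopes $s=-F_\theta'=1/(1+e^{\theta z})$ satisfy $F_\theta''\le\theta s$ and $s(z+y)\le e^{|y|}s(z)$. By Taylor's formula and Lemma 2, there is a $C_0$ independent of $\theta$ such that

$$\mathcal G_{a,\nu}F_\theta(z)\le s(z)\big(C_0\theta a^2-\mu(a,\nu)\big)\qquad\text{for }a,\nu\in[0,nc]. \tag{4}$$

There are also $K_0,\theta_0>0$ such that, whenever $\theta\le\theta_0$ and $p$ satisfies (2),

$$p\,(a-a^*)^+\le-K_0\,\mathcal G_{a,a}F_\theta(z). \tag{5}$$

For $a\le a^*$ this is Jensen's inequality, because $F_\theta$ is a concave function of $e^{-z}$ and $\sum_xQ_a(x)e^{-\ell_a(x)}=1$. For $a>a^*$, Lemma 2 gives $\mu(a,a)\ge a^*m(a^*)/2$. For small $\theta$, (4) then gives

$$-\mathcal G_{a,a}F_\theta(z)\ge\tfrac14a^*m(a^*)\,s(z)\ge\tfrac18a^*m(a^*)\min(1,e^{-z}).$$

By (2), $p(a-a^*)\le\min\{nc,\ e^{-z}(\Lambda_0+nc)/L\}$, and (5) follows.

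**Theorem 4** *Let $n\ge2$. There are $K,\theta>0$, independent of $r$ and $q_0$, such that the function $B=KF_\theta$ has the following properties.*

*i) Every public equilibrium satisfies $V\le B(z_0)\le K\big(\log(1/q_0)+\theta^{-1}\log2\big)$.*

*ii) Every equilibrium satisfies $V\le a^*/r+B(z_0)$.*

**Proof** Put $K=K_0c/(c-a^*)$. By Lemma 2, we can choose $a_1\in(0,a^*)$ such that $K(d(a)+C_0a^2)\le a$ on $[0,a_1]$. By (3) and compactness, we can then choose $\theta\le\theta_0$ such that $C_0\theta a^2\le\mu(a,a/2)$ on $[a_1,nc]$.

For (i), we apply Lemma 3 with $F=B$. There are three cases.

- If some sender is at capacity, take $\nu=a$. Since $a\ge c$, (5) gives $pa\le\frac{c}{c-a^*}\,p(a-a^*)\le-\mathcal G_{a,a}B$.
- If no sender is at capacity and $a\le a_1$, take $\nu=0$. Here $p=1$, so the first term in Lemma 3 is at most $-a$. By (4), $\mathcal G_{a,0}B\le a$.
- If no sender is at capacity and $a>a_1$, take $\nu=a/2$. The first term is $pa(1-n/2)\le0$. By (4), $\mathcal G_{a,a/2}B\le0$.

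In each case the left side in Lemma 3 is at most $0$, which proves (i).

For (ii), $p$ is publicly predictable, so $V=E\int_0^\infty e^{-rt}pa\,dt$. By (5), $pa\le a^*+rB-\mathcal G_{a,a}B$. Dynkin's formula in the public filtration, together with $B\ge0$, gives the claim. ∎

The logarithm in (i) cannot be removed. The receiver keeps $p=1$ until $z$ exceeds $-\log L$, which takes $\Omega(\log(1/q_0))$ pieces when $q_0$ is small. A sender who plays $c$ supplies each of these with probability at least $c/(\Lambda_0+nc)$, and their discounting vanishes as $r\to0$.

**Lemma 5** *For all $n$, $r$ and $q_0$, there is a perfect public equilibrium in which all senders use the same strategy.*

**Proof** See the Appendix. ∎

For $n\ge2$, fix one such equilibrium for each initial value $z$, and let $G(z)$ be a sender's payoff in it. Theorem 4 gives $0\le G(z)\le B(z)$.

## 4. The Lower Bound

We now use the low payoff $G$ as the threat that holds a cartel together.

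**Theorem 6** *Let $n\ge2$, $q_0\in(0,1)$ and $b\in(0,a^*]$. There is an $\alpha>0$ such that, for every small enough $r$, some perfect equilibrium satisfies*

$$b/r-e^{-\alpha/r}\le V\le b/r.$$

*In this equilibrium $p=1$ until a time $\tau$ with $Ee^{-r\tau}\le e^{-\alpha/r}$ in State 1.*

*Consequently, the supremum of $V$ over all equilibria is $a^*/r+O(1)$ as $r\to0$, and the limits of $rV$ along equilibria form exactly the interval $[0,a^*]$.*

The senders will work at capacity while a secret switch is on and stay silent while it is off. To the receiver the fakes will look like a Poisson stream of rate $b$. A fake sent out of turn starts a race, which she cannot observe directly. The race drives up a public counter and so ends the cartel, in the manner of the trigger of Green and Porter (1984). The main work is to keep every action optimal when the counter is near its trigger or the belief is very low.

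**Proof** Let $\gamma>0$ be a constant to be fixed in Step 3, and put

$$H=\lfloor\gamma/r\rfloor,\qquad \underline z=z_0-H,\qquad \beta=\frac{\Lambda_0+c}{2},\qquad \omega=\frac{\Lambda_0+c}{\Lambda_0+b}>1.$$

*Step 1: The public state.* A counter $S$ starts at 0. Each piece raises it by one if a fair public coin shows heads. A public clock of rate $\beta$ replaces $S$ by $(S-1)^+$. Call $(z,S)$ *live* if $z>\underline z$ and $S<H$.

A second public clock has a rate $\eta(z,S)$, defined in Step 3. Let $\tau$ be the first time that this clock rings or the state is not live. Before $\tau$ the receiver plays $p=1$. From $\tau$ on, everyone plays the equilibrium with payoff $G(z_\tau)$.

Define

$$u(S)=\bar u\,(1-\omega^{S-H}),\qquad D(S)=\tfrac12\big(u(S)-u(S+1)\big)=\tfrac12\bar u(\omega-1)\omega^{S-H},$$

where $\bar u>0$ solves the linear equation

$$r\bar u+(\Lambda_0+b)D(0)=b/n. \tag{6}$$

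The intensity that the receiver expects will be $a=b$ if $D(S)\le1/n$, and $a=0$ otherwise. The variable $z$ is updated by (1) with this $a$.

*Step 2: The target payoff.* Consider a random walk started at $z$ with steps $\ell_b(X)$, where $X\sim Q_b$. Let $h(z)$ be the probability that it is above $\underline z$ at all times, including time 0. Then $h$ is nondecreasing, and it is harmonic for the walk on $z>\underline z$.

The exponential of minus the walk is a martingale, so the maximal inequality gives $h(z)\ge1-e^{\underline z-z}$. Fix a feature $x^+$ with $P_1(x^+)>P_0(x^+)$. Conditioning on the first step gives

$$h(z)\ge h_0:=Q_b(x^+)\big(1-e^{-\ell_b(x^+)}\big)>0\qquad\text{for }z>\underline z.$$

Each sender's target payoff is $U(z,S)=h(z)u(S)$ at live states and $U(z,S)=G(z)$ at the others. Thus $U\ge hu$ everywhere. At a live state, let $U_0$ and $U_1$ be the expected values of $U$ after an ordinary piece and after a fake, averaging over the feature and the coin. Put $U_-=U(z,(S-1)^+)$ and

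$$\sigma=a/n+\Lambda_0(U_0-U)+a(U_1-U)+\beta(U_--U)-rU.$$

We claim that

$$\sigma\ge0,\qquad\text{and}\qquad U_1\ge U-1/n\ \text{ when }a=b. \tag{7}$$

Harmonicity, or $\ell_0=0$ when $a=0$, gives $\Lambda_0U_0+aU_1\ge(\Lambda_0+a)h(z)(u(S)-D(S))$. For $S>0$ we have $\beta(U_--U)=(\Lambda_0+b)h(z)D(S)$. Hence

$$\sigma\ge h(z)\big[a/n+(b-a)D(S)-(\Lambda_0+b)D(0)\mathbf 1_{S=0}-r\bar u\big].$$

The definition of $a$ gives $a/n+(b-a)D(S)\ge b/n$, so $\sigma\ge0$ by (6).

Now let $a=b$. Both $P_1/Q_b$ and $h(z+\ell_b)$ are nondecreasing functions of $P_1/P_0$, so their covariance under $Q_b$ is nonnegative. This means $E_1h(z+\ell_b)\ge h(z)$. Therefore $U_1\ge h(z)(u(S)-D(S))\ge U-1/n$, which proves (7).

*Step 3: The constants.* Put

$$R(S)=B\big(\underline z-\max_x|\ell_b(x)|\big)+2(H-S).$$

This will be the payoff in a race. Since $B$ is decreasing, $G(z)\le R(H)$ at every state reachable up to and including time $\tau$.

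For fixed $\gamma$ and small $r$, we have $1+R(0)<(K+3)\gamma/r$. Also $\omega^{-H}$ is exponentially small, so (6) gives $r\bar u\ge b/(2n)$. Hence at live states

$$\kappa/r\le U\le b/(nr),\qquad\text{where }\kappa=h_0(1-1/\omega)\,b/(2n).$$

Require $(K+3)\gamma\le\kappa/2$, so that $G\le\kappa/(2r)$. Define

$$\eta=\frac{\sigma}{U-G(z)},\qquad k=r+\Lambda_0+\beta+\eta,\qquad J=\Lambda_0U_0+\beta U_-+\eta G(z).$$

The definition of $\sigma$ now reads

$$(k+a)U=a(1/n+U_1)+J. \tag{8}$$

Since $0\le\sigma=O(1/r)$, the rate $\eta$ is nonnegative and bounded by a constant independent of $\gamma$ and $r$.

With probability at least $P_0(x^+)/2$, a piece of either kind has feature $x^+$ and is not counted, and the state then stays live. So $U$, $U_0$, $U_1$ and $J/(k+a)$ are all at least $\kappa'/r$, with $\kappa'>0$ independent of $\gamma$ and $r$. Fix $\gamma$ so that also $(K+3)\gamma\le\kappa'$. Then, for small $r$ and at every live state,

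$$\min\{U,\ U_0,\ U_1,\ J/(k+a)\}>1+R(0). \tag{9}$$

*Step 4: The secret switch.* Play begins in *cartel mode*. In this mode the secret device resets a switch at time 0, after every piece, and after every ring of a public clock. A reset puts the switch on with probability $\pi=a/(nc)$. While off, it turns on at rate $a$, and once on it stays on until the next reset. All senders play $c$ when it is on and $0$ when it is off.

Between resets, the conditional probability $y$ that the switch is on, given State 1 and the public history, obeys

$$\dot y=a(1-y)-nc\,y(1-y).$$

The right side vanishes at $y=\pi$. The expected intensity is therefore exactly $nc\,\pi=a$ at all times. (This is the decomposition of the exponential law used by Gaver and Lewis (1980).) The cartel mode is never left before $\tau$ on the equilibrium path, so $z$ is the Bayesian log-odds. Since $a\le a^*$, the choice $p=1$ satisfies (2).

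Define a sender's payoffs in the two positions of the switch by

$$W_{\rm on}=\frac{nc(1/n+U_1)+J}{k+nc},\qquad W_{\rm off}=\frac{aW_{\rm on}+J}{k+a}. \tag{10}$$

These are his payoff equations, provided that a reset is worth $U$. By (8), it is:

$$\pi W_{\rm on}+(1-\pi)W_{\rm off}=\frac{\pi(k+nc)W_{\rm on}+(1-\pi)J}{k+a}=\frac{a(1/n+U_1)+J}{k+a}=U.$$

*Step 5: The race.* If a fake arrives while the switch is off and the new state is live, the senders enter *race mode*, in which all play $c$. The public state evolves by the same rules as before. The secret device can *forgive*, which means returning to cartel mode with a reset. We tune forgiveness so that the race is worth exactly $R(S)$, in the spirit of Ely and Välimäki (2002).

First, after a piece that leaves the state live, the device forgives with a probability that depends on the preceding state and on whether the piece was ordinary ($j=0$) or fake ($j=1$). If this probability is 0, the expected continuation after such a piece is at most $(R(S)+R(S+1))/2=R(S)-1$, because $G\le R(H)$. If it is 1, the expected continuation is $U_j>R(S)$, by (9). We choose it so that the expected continuation is exactly $R(S)-1$.

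Second, the device forgives between pieces at the rate $f$ determined by

$$rR=c-(\Lambda_0+nc)+2\beta\mathbf 1_{S>0}+\eta(G-R)+f(U-R). \tag{11}$$

We have $2\beta\le\Lambda_0+(n-1)c$ and $G\le R<U-1$, so $f$ is nonnegative and bounded. Equation (11) is a sender's payoff equation in the race.

*Step 6: Incentives.* The senders all know the public state, the mode and the switch. A sender's Hamilton–Jacobi–Bellman equation is linear in his intensity. The coefficient is 1, plus his expected continuation after a fake, minus his current payoff. We check its sign in each case.

- *Switch on.* Here $a=b$. Put $Y=1/n+U_1$, so that $Y\ge U$ by (7). By (8), $J=kU+a(U-Y)\le kY$, and (10) gives $W_{\rm on}\le Y$. The coefficient is at least $1-1/n$, so $c$ is optimal.
- *Switch off.* The coefficient is at most $1+R(0)-W_{\rm off}$. This is negative by (9) and (10), so $0$ is optimal.
- *Race.* The coefficient is $1+(R-1)-R=0$, so $c$ is optimal.

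After $\tau$, Lemma 5 applies. The payoff function is bounded and solves the equation at every state. By Dynkin's formula, the prescribed strategy attains it after every history and no deviation gives more. The profile is a perfect equilibrium.

*Step 7: The payoff.* We have $V=nU(z_0,0)=n\bar u\,h(z_0)(1-\omega^{-H})$ and $h(z_0)\ge1-e^{-H}$. By (6), $0\le b/r-V\le e^{-\alpha/r}$ for any fixed positive $\alpha<\gamma\min(1,\log\omega)$ and small $r$. Since $nG(z_\tau)\le b/(2r)$, we also have

$$\frac br-V\ \ge\ b\,E\int_0^\tau e^{-rt}\mathbf 1_{a_t=0}\,dt+\frac b{2r}\,Ee^{-r\tau}. \tag{12}$$

This gives the bound on $\tau$. The last sentence of the theorem follows by combining the construction with Theorem 4 and Lemma 5. ∎

By (12), as $r\to0$, the probability that $\tau\le1/r$ and the expected time before $\min(\tau,1/r)$ with $a=0$ both vanish. When $a=b$, the log-odds has the positive drift $\mu(b,b)$. So in State 1, $q_{1/r}\to1$ in probability, while $p=1$ throughout $[0,1/r]$ with probability tending to one. Learning that the senders exist no longer leads the receiver to give up the source.

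## 5. An Illustrative Example

To measure the effect of the second sender, we need the payoff of a single sender who has the same devices.

**Theorem 7** *Let $n=1$, and fix $q_0\in(0,1)$ and $c>a^*$. As $r\to0$, uniformly over all equilibria,*

$$rV\ \longrightarrow\ \varphi(a^*)=\Lambda_0\,\frac{E_0\log(P_0/Q_{a^*})}{E_1\log(Q_{a^*}/P_0)}\ <\ \frac{a^*}{2}.$$

**Proof** See the Appendix. ∎

The limit does not depend on $c$, so the cartel's advantage does not come from its larger capacity.

Consider a binary detector that flags an ordinary piece with probability $p_0$ and a fake with probability $p_1$. Take $\Lambda_0=1$ and $L=c=3$. The table gives the limits of $rV$. Its first two rows use the detectors in the examples of Li and Whinston.

| $p_0$ | $p_1$ | One sender, any equilibrium | Two senders, public equilibria | Two senders, largest limit |
|---|---|---|---|---|
| 0.1 | 0.3 | 0.133 | 0 | 1/3 |
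| 0.1 | 0.4 | 0.130 | 0 | 1/3 |
| 0.001 | 0.999 | 0.051 | 0 | 1/3 |

For every detector, $d(a^*)\le\Lambda_0\log(1+1/L)$. If $p_0\to0$ with $p_1$ fixed, then $m(a^*)\to\infty$, so $\varphi(a^*)\to0$. A good enough detector thus removes almost all of a lone sender's limiting payoff, while the last column does not change.

## 6. Conclusions and Future Directions

Under the assumptions of Section 2, the protection given by watching a source depends on how the senders are organized. A patient lone sender obtains $(\varphi(a^*)+o(1))/r$. Two or more senders obtain a bounded amount in public strategies, but with a shared secret they can obtain $a^*/r+O(1)$ against every fixed detector. At that rate the fakes cancel the receiver's gain from the source.

Three questions remain. First, we do not know how much the senders can obtain without the secret device, using only their knowledge of which pieces are fake. Second, senders with different technologies leave distinguishable traces, and Theorem 4(i) does not cover them. Third, our lower bound concerns a receiver who follows (2). It does not apply to one who can commit to discarding data that she currently expects to be useful.

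## Appendix

### Proof of Lemma 3

We use the martingale description of incentives, as Faingold and Sannikov (2011) do. Let $(\mathcal F_t)$ be the public filtration and let $N^x$ count the pieces with feature $x$. Put

$$M^i_t=E\Big[\int_0^\infty e^{-rs}p_s\lambda^i_s\,ds\ \Big|\ \mathcal F_t\Big].$$

This bounded martingale equals $\int_0^te^{-rs}p\lambda^i\,ds$ plus a term in $[0,e^{-rt}c/r]$. Its jumps are therefore at most $e^{-rt}c/r$ in size. So the compensator of $[M^i,N^x]$ has density

$$e^{-rt}w^i_t(x)\big(\Lambda_0P_0(x)+a_tP_1(x)\big)$$

for a predictable $w^i$ with $|w^i|\le c/r$. Put $\Delta^i=\sum_xP_1(x)w^i(x)$.

Change the total intensity of fakes from $a$ to any bounded predictable $\nu\ge0$. Let $E^\nu$ be the new expectation and $Z$ the likelihood ratio process. Girsanov's theorem (Jacod and Shiryaev (2003), Theorem III.3.11) states that $M^i-\int Z_-^{-1}d\langle M^i,Z\rangle$ is a local martingale under the new law. Here this process is $M^i_t-\int_0^te^{-rs}(\nu-a)\Delta^i\,ds$, which is bounded. Taking expectations and letting $t\to\infty$ gives

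$$V_i=E^\nu\int_0^\infty e^{-rt}\big[p\lambda^i+(a-\nu)\Delta^i\big]dt. \tag{13}$$

Suppose that sender $i$ deviates to $\lambda'$, so that $\nu=a-\lambda^i+\lambda'$. By (13), his gain is

$$E^\nu\int_0^\infty e^{-rt}(\lambda'-\lambda^i)(p+\Delta^i)\,dt.$$

Take $\lambda'=c$ where $p+\Delta^i>0$, and $\lambda'=\lambda^i$ elsewhere. The gain cannot be positive, so $\Delta^i\le-p$ almost everywhere on $\{\lambda^i<c\}$. The laws are locally equivalent, so this holds under every $E^\nu$.

Now let $\nu$ be as in the lemma, and sum (13) over $i$. Wherever $\nu<a$, all senders are below capacity, so

$$V\le E^\nu\int_0^\infty e^{-rt}p[a-n(a-\nu)]\,dt\le E^\nu\int_0^\infty e^{-rt}(rF-\mathcal G_{a,\nu}F)\,dt=F(z_0).$$

The last step is Dynkin's formula. It applies because $F$ is Lipschitz and $E^\nu|z_t-z_0|=O(t)$. ∎

### Proof of Lemma 5

Consider strategies that depend only on the finite word $w$ of features seen so far. A symmetric profile is a point $(\lambda(w),p(w))_w$ of $X=\prod_w([0,c]\times[0,1])$, which is convex and compact in the product topology. By (1), each $z(w)$ is continuous on $X$.

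Given a point of $X$, let $v$ be the bounded solution of

$$v(w)=\max_{y\in[0,c]}\frac{y\,p(w)+\Lambda_0E_0v(wx)+((n-1)\lambda(w)+y)E_1v(wx)}{r+\Lambda_0+(n-1)\lambda(w)+y}.$$

The right side is a contraction with modulus at most $(\Lambda_0+nc)/(r+\Lambda_0+nc)$. Its iterates from 0 are continuous on $X$ at each $w$ and converge uniformly. Hence each $v(w)$ is continuous on $X$.

Clearing the denominator gives a sender's Hamilton–Jacobi–Bellman equation. A strategy that maximizes $y\,[p(w)+E_1v(wx)-v(w)]$ at every $w$ is therefore optimal after every history, among all of his strategies.

Map each point of $X$ to the product over $w$ of this set of maximizers and the set allowed by (2) at $(n\lambda(w),z(w))$. This correspondence has a closed graph and nonempty convex values. Any such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg (1952)). The fixed point is the required equilibrium. ∎

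### Proof of Theorem 7

Write $\varphi^*=\varphi(a^*)$ and $m^*=m(a^*)$. The inequality $\varphi^*<a^*/2$ is (3).

If the sender replaces his equilibrium strategy by the public strategy $a$, the public intensities stay the same. So do the law of the public history and his payoff. We may therefore assume that the equilibrium is public.

*Upper bound.* Fix $v\in(\varphi^*,a^*)$, and choose $\delta\in(0,c-a^*)$ with $\varphi(a^*+\delta)<v$. We apply Lemma 3 with $F=v/r+(K_0c/\delta)F_\theta$ and a small $\theta\le\theta_0$. Since $n=1$ and $v\le rF$, it suffices to show $p\nu+\mathcal G_{a,\nu}F\le v$.

- If $a\le v$, take $\nu=a$. Then $\mathcal G_{a,a}F\le0$ by (5).
- If $v<a\le a^*+\delta$, take $\nu=v$. Then $\mu(a,v)\ge m(v)(v-\varphi(a^*+\delta))>0$, so $\mathcal G_{a,v}F\le0$ by (4) when $\theta$ is small.
- If $a>a^*+\delta$, take $\nu=a$. Then $pa\le(c/\delta)\,p(a-a^*)\le-\mathcal G_{a,a}F$ by (5).

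Thus $V\le v/r+O(1)$, with a constant independent of $r$ and of the equilibrium. Letting $v\downarrow\varphi^*$ gives $\limsup rV\le\varphi^*$.

*Lower bound.* Put $z_L=-\log L$ and $A=r^{-1/2}$. Let $g$ equal $0$ below $z_L-A$, equal $1/m^*$ above $z_L$, and be linear in between. Put $F(z)=-\int_{-\infty}^zg$. We define a deviation $\nu$ that satisfies $p\nu-g(z)\mu(a,\nu)\ge\varphi^*$ at all times.

- If $p<1$, play $\nu=0$. By (2), $a>a^*$ and $z>z_L$, so $-g\mu=d(a)/m^*\ge\varphi^*$.
- If $p=1$ and $a\le a^*$, play $\nu=c$. By Lemma 2, $0\le\mu(a,c)\le\mu(a^*,c)=m^*(c-\varphi^*)$.
- If $p=1$ and $a>a^*$, play $\nu=\varphi^*$. Then $\mu(a,\nu)=m(a)(\varphi^*-\varphi(a))\le0$.

The function $g$ has Lipschitz constant $1/(m^*A)$, so Taylor's formula gives $p\nu+\mathcal G_{a,\nu}F\ge\varphi^*-C/A$ for a constant $C$. Since $F\le0$, Dynkin's formula gives $E^\nu\int_0^\infty e^{-rt}\mathcal G_{a,\nu}F\,dt\le-F(z_0)$. The equilibrium payoff is at least the payoff of this deviation, so

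$$V\ge\frac{\varphi^*-C/A}{r}+F(z_0)=\frac{\varphi^*}{r}-O(r^{-1/2}).\qquad∎$$
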